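# On the Asymptotics of Modified Policy Iteration in Multichain Risk Sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified policy iteration (MPI) alternates a greedy improvement with finitely many steps of policy evaluation. For exponential cost risk sensitive MDPs, it is known to converge when every policy induces an irreducible Markov chain. We prove that MPI with a bounded number of evaluation steps converges in every finite MDP, with no condition on the chain structure and without assuming that the multiplicative Bellman equation has a solution. After finitely many iterations, its policies are optimal from every initial state. Each component of the iterates is an exponential times a polynomial, up to a geometrically small relative error. Consequently, the usual upper and lower bounds on the optimal cost meet geometrically fast exactly when the Bellman equation is solvable. The result also yields geometric convergence of MPI for multichain risk neutral MDPs. A three-state example shows that MPI can cycle among suboptimal policies if the number of evaluation steps is unbounded.

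## 1. Introduction

This paper concerns Markov decision processes (MDPs) with finitely many states and actions, in which the controller minimizes the growth rate of the expected exponential of the accumulated cost. This risk sensitive criterion has a dual interpretation as robustness to Kullback–Leibler perturbations of the model. Its Bellman equation is multiplicative.

Modified policy iteration lies between value iteration and policy iteration. It computes a greedy policy and applies that policy's Bellman operator several times before minimizing again. Murthy, Moharrami and Srikant (2026) proved that it converges geometrically for the risk sensitive criterion. Their proof requires a bounded number of evaluation steps and irreducibility under every policy.

Irreducibility fails as soon as one action keeps the process inside a proper subset of the states. The optimal cost may then depend on the initial state, the Bellman equation may have no solution, and the normalized iterates may approach the boundary of the simplex. We determine the behavior of the same algorithm in this general case.

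**Main Contributions:**

- We prove that risk sensitive MPI converges in every finite MDP, for every initial vector, tie-breaking rule and bounded evaluation schedule.
- We give an asymptotic expansion of the iterates. At each state, the cost estimate converges either geometrically or at the exact order $1/n$, and the model alone determines which.
- We show that the contraction inequality of Murthy et al. holds whenever the Bellman equation has a positive solution. Under their irreducibility assumption, we give explicit constants and allow unbounded schedules.
- We deduce geometric convergence of MPI for multichain risk neutral MDPs.
- We show that the general theorem is false for arbitrary unbounded schedules.

**Paper Outline:**

- Section 2 reviews related results.
- Section 3 gives the model, the assumptions and the algorithm.
- Section 4 states the results and outlines the argument.
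- Section 5 contains the proofs.
- Section 6 gives two examples that mark the limits of the theorem.
- Section 7 concludes.

## 2. Prior Work

### 2.1 Risk Sensitive MDPs

Policy and value iteration for this criterion were analyzed under irreducibility assumptions by Howard and Matheson (1972), Bielecki et al. (1999), and Borkar and Meyn (2002). More recent geometric bounds for variants of value iteration also assume irreducibility (Akian et al. 2023, for entropy games; Anugu et al. 2026).

For value iteration, weaker assumptions are known to suffice. Cavazos-Cadena and Montes-de-Oca (2003) need only a solution of the Bellman equation, and the results of Lins (2022) give a geometric rate in that case. For general nonnegative matrices, Zijm (1987) obtained asymptotic expansions of the maximizing recursion. Bondarenko (2009) studied the generalized eigenvectors and growth of the minimizing recursion. The value iteration case of our theorem belongs to this line of work, and we claim no novelty for it.

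These analyses of value iteration concern the iterates of one monotone map. An MPI update is in general neither monotone nor continuous, because the matrix being applied depends on the current vector. The only convergence theorem for risk sensitive MPI that we know of is that of Murthy et al. (2026). Our comparisons refer to its arXiv version.

### 2.2 Modified Policy Iteration in Risk Neutral MDPs

Van der Wal (1980) proved convergence of average cost MPI under strong aperiodicity and structural conditions that make the optimal gain independent of the initial state. For multichain models, Schweitzer and Federgruen (1979) proved that value iteration converges geometrically whenever it converges. Lee and Ryu (2025) and Zurek and Chen (2025) give nonasymptotic bounds for variants of value iteration. We are not aware of an earlier convergence theorem for MPI in general multichain models.

## 3. Preliminaries

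Inequalities, minima, quotients and logarithms of vectors are taken componentwise. We write $\|\cdot\|$ for the maximum norm, $\rho$ for the spectral radius, and $A|_E$ for the principal submatrix of $A$ on $E$.

### 3.1 Risk-Sensitive Markov Decision Process

Let $\mathcal S$ be the state space, $N=|\mathcal S|$, and $\Pi$ the set of deterministic stationary policies. Let $\mathbb P$ be the transition kernel, $c$ the one-step cost, and $\alpha>0$ the risk factor. The cost of $f\in\Pi$ from state $i$ is
$$\Lambda_f(i)=\lim_{t\to\infty}\frac1t\log \mathbb E\Big[\exp\Big(\alpha\sum_{k<t}c(s_k,f(s_k))\Big)\,\Big|\,s_0=i\Big].$$

We use the same aperiodicity transformation as Murthy et al., which is due to Cavazos-Cadena and Montes-de-Oca. Fix $\kappa\in(0,1)$ and put
$$A_f(i,j)=\kappa\,\mathbf 1(i=j)+(1-\kappa)e^{\alpha c(i,f(i))}\mathbb P(j\mid i,f(i)),\qquad \mathsf Tx=\min_{f\in\Pi}A_fx .$$
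The operator $\mathsf T$ is monotone, positively homogeneous and concave. Let $\beta$ be the smallest positive entry of the matrices $A_f$.

Let $\lambda_f(i)$ be the spectral radius of $A_f$ restricted to the states reachable from $i$ under $f$. Then $\lambda_f(i)=\kappa+(1-\kappa)e^{\Lambda_f(i)}$, so minimizing $\Lambda_f(i)$ is the same as minimizing $\lambda_f(i)$. Define
$$\lambda(i)=\min_f\lambda_f(i),\qquad \lambda^*=\max_i\lambda(i).$$
A policy is *optimal* if $\lambda_f(i)=\lambda(i)$ for all $i$. The multiplicative Bellman equation is *solvable* if $\mathsf Tx=\mu x$ for some vector $x>0$ and scalar $\mu$.

### 3.2 Assumptions

**Assumption 1.** The state and action spaces are finite, and the numbers of evaluation steps satisfy $1\le m_n\le m$ for some $m<\infty$.

The $m_n$ may be chosen adaptively. Murthy et al. use the same bound on $m_n$, in their lemma bounding the iterates away from zero.

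The general case cannot be recovered by perturbing the kernel to make it irreducible. The perturbed optimal value tends to $\min_f\rho(A_f)=\lambda^*$ (see Lemma 1), so the smaller values of $\lambda(i)$ are lost.

### 3.3 Algorithm

**Algorithm 1 (Risk sensitive MPI; Murthy et al. 2026).** Given $W_0>0$ and $(m_n)$, repeat for $n=0,1,\dots$:

1. *Policy improvement.* Choose any $f_{n+1}$ with $A_{f_{n+1}}W_n=\mathsf TW_n$.
2. *Partial policy evaluation.* Set $W_{n+1}=A_{f_{n+1}}^{m_n}W_n$.
3. *Normalization.* Output $e^{V'_{n+1}}=W_{n+1}/\sum_iW_{n+1}(i)$.

By homogeneity, continuing from the normalized vector gives the same policies and outputs. Put
$$t_n=\sum_{k<n}m_k,\qquad g_n=\frac{\mathsf TW_n}{W_n},\qquad u_n=\max_ig_n(i),\qquad \ell_n=\min_ig_n(i).$$

## 4. Results

**Theorem 1.** *Under Assumption 1, every execution of Algorithm 1 has the following properties.*

**(a)** *The policy $f_n$ is optimal for all sufficiently large $n$.*

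**(b)** *There are $\theta\in(0,1)$ and polynomials $p_i$ with positive leading coefficients such that, for every state $i$,*
$$W_n(i)=\lambda(i)^{t_n}\big(p_i(t_n)+O(\theta^{t_n})\big),\qquad g_n(i)=\lambda(i)\frac{p_i(t_n+1)}{p_i(t_n)}+O(\theta^{t_n}).$$
*The degree $\nu(i)$ of $p_i$ is at most $N-1$ and depends only on the matrices $A_f$. Thus $g_n(i)\to\lambda(i)$ geometrically if $\nu(i)=0$, and in general*
$$g_n(i)=\lambda(i)\Big(1+\frac{\nu(i)}{t_n}+O(t_n^{-2})\Big).$$

**(c)** *The following are equivalent:*

1. *the Bellman equation is solvable;*
2. *$\lambda$ is constant and $\nu\equiv0$;*
3. *$u_n-\ell_n=o(1/n)$.*

*When they hold, $e^{V_n'}$ converges geometrically to a positive solution, $u_n$ and $\ell_n$ converge geometrically to $\lambda^*$, and there are $\gamma\in(0,1)$ and $k\in\mathbb N$ with*
$$u_n-\lambda^*\le(1-\gamma)(u_{n-k}-\lambda^*)\qquad\text{for all }n\ge k. \tag{1}$$

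Inequality (1) is the conclusion that Murthy et al. obtain under irreducibility. The constants in Theorem 1 may depend on the execution and are not explicit. In the irreducible case they can be made explicit.

**Proposition 1.** *Suppose every $A_f$ is irreducible. For any integers $m_n\ge1$, bounded or not, and all $n$,*
$$u_{n+N-1}-\lambda^*\le\big(1-(\beta/u_0)^{2(N-1)}\big)(u_n-\lambda^*).$$

For comparison, the earlier proof contracts over a window of $(N-1)|\Pi|+1$ evaluation steps.

Because reducible matrices are allowed, the analysis also covers the risk neutral algorithm.

**Corollary 1.** *Consider a finite average cost MDP with $\mathbb P(i\mid i,a)>0$ for all $i,a$, and let $J^*$ be its optimal gain vector. Put $L_fv=c_f+\mathbb P_fv$. From any $v_0$, let $f_{n+1}$ minimize $L_fv_n$ and set $v_{n+1}=L_{f_{n+1}}^{m_n}v_n$, where $1\le m_n\le m$. Then $v_n-t_nJ^*$ converges geometrically, and $f_n$ has gain $J^*$ for all large $n$.*

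The three statements are proved in Subsection 5.6.

### 4.1 Key Ideas and Proof Outline

Under irreducibility, a long product of the matrices $A_f$ is positive, so the smallest ratio $\ell_n$ pulls down the largest ratio $u_n$. In general, the states attaining these ratios need not communicate. We study growth rates first and obtain a contraction only afterwards.

**Step 1: An averaging inequality.** We follow the algorithm one matrix multiplication at a time. Each new growth ratio is at most an average of the previous ones. This observation comes from Murthy et al., following van der Wal. We need a version that tolerates geometrically small errors.

**Step 2: Identifying the exponential growth rates.** We trace a large ratio backward in time and erase the loops of the resulting path. This shows that the iterates actually grow at rate $\lim u_n$. The improvement steps make that impossible unless $\lim u_n=\lambda^*$. States with different values of $\lambda$ then separate, which reduces the problem to $\lambda\equiv1$.

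**Step 3: Ruling out large decreases.** When $\lambda\equiv1$, an error bound for the cone $\{v:\mathsf Tv\ge v\}$ shows that the iterates are almost nondecreasing.

**Step 4: Comparing with value iteration.** We rescale the small increments and pass to a stationary limit, in which they turn out to be constant in time. Evaluation steps therefore behave like improvement steps on average. It follows that MPI exceeds value iteration by a factor of at most $t^{o(1)}$.

**Step 5: Removing one degree at a time.** States at which value iteration stays bounded converge geometrically. At the other states, subtracting a delayed polynomial solution gives a problem of the same kind with lower degree.

**Step 6: Convergence of risk sensitive MPI.** We apply Step 5 to each level set of $\lambda$.

## 5. Proofs

The proofs delete and adjoin states, so we use the following terminology. A *system* consists of a finite state set and, for each state $i$, a finite nonempty family of nonnegative row vectors with positive $i$th entry. These are the *actions* at $i$. A policy $f$ selects one action per state and so defines a matrix $A_f$. The symbols $\mathsf T,\lambda_f,\lambda,\lambda^*,\beta,N$ are defined as before.

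A set $E$ is *closed* under $A$ if $A(i,j)=0$ for $i\in E$ and $j\notin E$. If a nonempty $E$ is closed under some $A_f$, the actions supported in $E$ form the *subsystem on $E$*.

We use three standard facts about a nonnegative matrix $A$:

- $\min_i (Ax)(i)/x(i)\le\rho(A)\le\max_i(Ax)(i)/x(i)$ for every $x>0$.
- $\rho(A|_E)\le\rho(A)$.
- If $\mu>\rho(A)$, there is $w>0$ with $Aw\le\mu w$.

The positive constants $C,c_0$ may change from line to line.

### 5.1 Step 1: An averaging inequality

The first lemma collects structural facts of a known type (see Bondarenko 2009 and Akian et al. 2019). We include a proof.

**Lemma 1.** *In any system:*

*(a) There is a policy $f^*$ with $\lambda_{f^*}=\lambda$. Hence $\lambda^*=\min_f\rho(A_f)$, and each nonempty set $E=\{i:\lambda(i)\le\mu\}$ is closed under $A_{f^*}$, with $\rho(A_{f^*}|_E)\le\mu$.*

*(b) For each $\mu>0$ there is $v\ge0$ with $\mathsf Tv\ge\mu v$ whose support is $\{i:\lambda(i)\ge\mu\}$.*

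*Proof.* (a) Number the states so that $\lambda(1)\le\dots\le\lambda(N)$. Let $f^k$ attain $\lambda(k)$, and let $R_k$ be the set reachable from $k$ under $f^k$. Put $f^*=f^k$ on $R_k\setminus\bigcup_{l<k}R_l$.

The set $R_1\cup\dots\cup R_k$ is closed under $A_{f^*}$. On it, $A_{f^*}$ is block triangular, and its diagonal blocks are principal submatrices of the $A_{f^l}|_{R_l}$ with $l\le k$. Thus $\lambda_{f^*}(k)\le\lambda(k)$. The other claims follow because $\lambda_f$ cannot increase along a transition of $A_f$, and $\rho(A_f|_E)=\max_E\lambda_f$ for closed $E$.

(b) We first find a nonzero $w\ge0$ with $\mathsf Tw\ge\lambda^*w$. For $\varepsilon>0$, Brouwer's theorem gives a probability vector $w_\varepsilon>0$ with $\mathsf Tw_\varepsilon+\varepsilon\mathbf 1=\mu_\varepsilon w_\varepsilon$. If $f$ is greedy for $w_\varepsilon$, then $\mu_\varepsilon\ge\rho(A_f)\ge\lambda^*$. Take a limit point of $w_\varepsilon$ as $\varepsilon\to0$.

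The cone $\{v\ge0:\mathsf Tv\ge\mu v\}$ is preserved by addition and by $\mathsf T$. Let $v$ be an element with the largest support $U$. Since $A_f^tv\ge\mu^tv$ for all $f$, we have $\lambda\ge\mu$ on $U$.

Suppose $E=\mathcal S\setminus U$ is nonempty. The vector $\mathsf Tv$ vanishes on $E$, so every state of $E$ has an action supported in $E$. If all policies of the subsystem on $E$ had spectral radius at least $\mu$, the first paragraph would give a nonzero $w\ge0$, supported in $E$, with $a\cdot w\ge\mu w(i)$ for each action $a$ of the subsystem at $i$. Every other action at $i\in E$ has $a\cdot v>0$. Then $v+\varepsilon w$ would lie in the cone for small $\varepsilon$, contradicting the choice of $U$. Hence $\lambda<\mu$ on $E$. ∎

A *run* of a system consists of positive vectors $x_t$, policies $\phi_t$, and *improvement times* $0=t_0<t_1<\cdots$ with gaps at most $m$. The policy is constant on each $[t_n,t_{n+1})$. Writing $A_t=A_{\phi_t}$, we require that for some $\theta\in(0,1)$,
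$$x_{t+1}=e^{O(\theta^t)}A_tx_t\ \text{ for all }t,\qquad x_{t+1}=e^{O(\theta^t)}\mathsf Tx_t\ \text{ at improvement times}. \tag{2}$$
The error factors are componentwise. We freely discard an initial segment of a run.

Algorithm 1 gives an *exact* run, with no error factors, in which $x_{t_n}=W_n$ and $\phi_{t_n}=f_{n+1}$. For any run define
$$r_t=\frac{x_{t+1}}{x_t},\qquad \bar r_t=\max_ir_t(i),\qquad P_t(i,j)=\frac{A_t(i,j)x_t(j)}{(A_tx_t)(i)}.$$
Each $P_t$ is stochastic. For Algorithm 1, $r_{t_n}=g_n$.

**Lemma 2.** *After multiplying $x_t$ by $\exp(-K\theta^t)$ for a suitable $K\ge0$, the following hold with $\epsilon_t=C\theta^t$. For an exact run they hold with $K=0$ and $\epsilon_t=0$.*

*(a) $A_tx_t\le x_{t+1}\le e^{\epsilon_t}A_tx_t$, and $x_{t+1}\le e^{\epsilon_t}\mathsf Tx_t$ at improvement times. Moreover,*
$$r_{t+1}\le P_tr_t. \tag{3}$$

*(b) $\bar r_t$ is nonincreasing, $r_t\ge\beta$, and $\rho(A_t)\le\bar r_t$. With $\delta=\beta/\bar r_0\in(0,1]$,*
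$$P_t(i,j)\ge\delta\,x_t(j)/x_t(i)\quad\text{whenever }A_t(i,j)>0. \tag{4}$$
*In particular, $P_t(i,i)\ge\delta$.*

*(c) Suppose $E\neq\emptyset$ and $x_t(j)/x_t(i)\to\infty$ for all $i\in E$, $j\notin E$. Then $E$ is eventually closed under $A_t$, and $x_t|_E$ is eventually a run of the subsystem on $E$.*

*Proof.* Let $C_1\theta^t$ bound the exponents in (2). Either $A_{t+1}=A_t$ or $t+1$ is an improvement time. In both cases $x_{t+2}\le e^{C_1\theta^t}A_tx_{t+1}$. Since $A_tx_{t+1}/A_tx_t=P_tr_t$, we get $r_{t+1}\le e^{2C_1\theta^t}P_tr_t$.

The rescaling leaves $P_t$ unchanged. It multiplies both $r_t$ and $x_{t+1}/A_tx_t$ by $\exp(K(1-\theta)\theta^t)$. Taking $K=2C_1/(1-\theta)^2$ proves (a).

Part (b) follows from (3) and $\beta x_t\le A_tx_t\le x_{t+1}\le\bar r_tx_t$.

In (c), closedness follows from (4) because $P_t(i,j)\le1$. The Bellman operator of the subsystem, applied to $x_t|_E$, then lies between $(\mathsf Tx_t)|_E$ and $(A_tx_t)|_E$. This gives (2). ∎

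The rescaling affects none of the asymptotic statements about $x_t$ below, so we assume it has been made.

### 5.2 Step 2: Identifying the exponential growth rates

Let $u=\lim_t\bar r_t$. The next proof starts from the fact that a nearly maximal ratio must have been nearly maximal for a long time. This device is familiar from the study of averaged iterations (Ishikawa 1976). We combine it with loop erasure.

**Lemma 3.** $\limsup_t\|x_t\|^{1/t}\ge u$.

*Proof.* Fix $\varepsilon\in(0,u)$ and $L\in\mathbb N$. Choose $s$ with $\bar r_s-u\le\varepsilon\delta^L$. For $t\ge s$, the vector $d_t=\bar r_s\mathbf 1-r_t$ is nonnegative, and (3) gives $d_{t+1}\ge P_td_t\ge\delta d_t$. Therefore
$$r_t(i)\ge u\quad\Longrightarrow\quad r_{t'}(i)\ge u-\varepsilon\ \text{ for }\max(s,t-L)\le t'\le t. \tag{5}$$

Fix $k$, and start from a state attaining $\bar r_{s+kL}$. Going backward with (3), we find states $i_s,\dots,i_{s+kL}$ such that $r_t(i_t)\ge u$ and $A_t(i_{t+1},i_t)>0$. We claim that on each block $[b,b+L]$ of this path,
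$$x_{b+L}(i_{b+L})\ge\delta^N(u-\varepsilon)^Lx_b(i_b). \tag{6}$$

Start at $t=b+L$. Let $t'\in[b,t]$ be the earliest time with $i_{t'}=i_t$. By (5),
$$x_t(i_t)\ge(u-\varepsilon)^{t-t'}x_{t'}(i_{t'}).$$
If $t'>b$, use
$$x_{t'}(i_{t'})\ge\beta x_{t'-1}(i_{t'-1})\ge\delta(u-\varepsilon)x_{t'-1}(i_{t'-1})$$
and repeat from time $t'-1$. The state $i_t$ does not occur in $[b,t'-1]$, so the factor $\delta$ is incurred fewer than $N$ times. This proves (6).

Multiplying over the blocks gives $\|x_{s+kL}\|\ge\delta^{Nk}(u-\varepsilon)^{kL}\min_ix_s(i)$. Hence $\limsup_t\|x_t\|^{1/t}\ge\delta^{N/L}(u-\varepsilon)$. Let $L\to\infty$ and $\varepsilon\to0$. ∎

**Lemma 4.** *In every run, $\bar r_t\downarrow\lambda^*$ and $x_t(i)^{1/t}\to\lambda(i)$ for all $i$. The policy $\phi_t$ is optimal for all large $t$.*

*Proof.* We use induction on $N$. Lemmas 1(a) and 2(b) give $u\ge\lambda^*$.

Suppose $E$ is closed under $A_{f^*}$ and $\rho(A_{f^*}|_E)<\mu<u$. Take $w>0$ on $E$ with $A_{f^*}|_E\,w\le\mu w$, and put $M_t=\max_Ex_t/w$. We always have $M_{t+1}\le\bar r_tM_t$. At improvement times, $M_{t+1}\le e^{\epsilon_t}\mu M_t$. There are at least $t/m$ improvement times before $t$, so
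$$\limsup_t\big(\max_Ex_t\big)^{1/t}\le u(\mu/u)^{1/m}<u. \tag{7}$$

If $u>\lambda^*$, then (7) with $E=\mathcal S$ contradicts Lemma 3. So $u=\lambda^*$. Since $\rho(A_t)\le\bar r_t$ and there are finitely many policies, $\rho(A_t)=\lambda^*$ for large $t$. Also, $x_{t+1}\ge\mathsf Tx_t$ and Lemma 1(b) give $x_t(i)\ge c_0\lambda(i)^t$. This proves the assertions at states with $\lambda(i)=\lambda^*$.

If $E=\{i:\lambda(i)<\lambda^*\}$ is nonempty, then (7) applies to it. By Lemma 2(c), $x_t|_E$ is eventually a run of the subsystem on $E$. This subsystem contains $f^*|_E$, so its optimal values are $\lambda|_E$. The induction hypothesis finishes the proof. ∎

We can now obtain a contraction without irreducibility, although its strength still depends on the iterates.

**Lemma 5.** *Let $\pi_t$ be the smallest positive entry of $P_t,\dots,P_{t+N-1}$. For all large $t$,*
$$\bar r_{t+N}-\lambda^*\le(1-\pi_t^N)(\bar r_t-\lambda^*)+\lambda^*(e^{\epsilon_t}-1).$$

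*Proof.* Let $i$ attain $\bar r_{t+N}$. Put $E_0=\{i\}$, and let $E_k$ be the support of row $i$ of $P_{t+N-1}\cdots P_{t+N-k}$. The diagonals are positive, so these sets increase. Thus $E_k=E_{k-1}$ for some $1\le k\le N$.

With $s=t+N-k$, this says that $E_k$ is closed under $A_s$. For large $t$ we have $\rho(A_s)=\lambda^*$, so some $j\in E_k$ satisfies $(A_sx_s)(j)\le\lambda^*x_s(j)$. Hence $r_s(j)\le\lambda^*e^{\epsilon_t}$. Iterating (3) gives
$$\bar r_t-\bar r_{t+N}\ge\big(P_{t+N-1}\cdots P_s(\bar r_t\mathbf 1-r_s)\big)(i)\ge\pi_t^N(\bar r_t-\lambda^*e^{\epsilon_t}).$$
Rearranging proves the claim. ∎

### 5.3 Step 3: Ruling out large decreases

Call a system *critical* if $\lambda\equiv1$. In Steps 3 to 5, runs are runs of critical systems.

For $x>0$, let $v(x)$ be the largest element of
$$\{v:0\le v\le x,\ \mathsf Tv\ge v\}.$$
It exists because this set is compact and preserved by componentwise maxima. It is positive by Lemma 1(b).

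The next lemma is an error bound in the spirit of Hoffman (1952). Here the error is relative in each component, and the constant does not depend on the ratios between the components of $x$.

**Lemma 6.** *There is $K\ge1$, depending only on the critical system, such that for $x>0$ and $\varepsilon\ge0$,*
$$\mathsf Tx\ge(1-\varepsilon)x\quad\Longrightarrow\quad v(x)\ge(1-K\varepsilon)x.$$

*Proof.* Write $v=v(x)$ and $J=\{i:v(i)<x(i)\}$. We may assume $J\ne\emptyset$. The vector $\min(x,\mathsf Tv)$ belongs to the set defining $v$, so $\mathsf Tv=v$ on $J$.

Call an action $a$ at $i\in J$ *tight* if $a\cdot v=v(i)$. The tight actions, restricted to the columns in $J$, form a system. Suppose all its policies have spectral radius at least one. Lemma 1 then gives a nonzero $w\ge0$, supported in $J$, with $a\cdot w\ge w(i)$ for every tight action at $i$. For small $\varepsilon'>0$, the vector $v+\varepsilon'w$ contradicts the maximality of $v$.

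So there is a policy $f$, tight on $J$, such that $B=A_f|_J$ has $\rho(B)<1$. Put $\sigma=\max_ix(i)/v(i)$. Since $x=v$ outside $J$, we have on $J$
$$(I-B)(x-v)=x-A_fx\le\varepsilon x\le\varepsilon\sigma v.$$

Also $Bv\le v$ on $J$. Hence $v(j)\le\beta^{-N}v(i)$ whenever $j$ is reachable from $i$ under $B$; note that $\beta\le1$ in a critical system. These are the only pairs with $(I-B)^{-1}(i,j)>0$. There are finitely many possible matrices $B$, so $(I-B)^{-1}v\le Kv$ on $J$, with $K$ depending only on the system.

It follows that $x-v\le K\varepsilon\sigma v$. Thus $\sigma-1\le K\varepsilon\sigma$, that is, $1/\sigma\ge1-K\varepsilon$. ∎

By Lemma 4, $\eta_t=\log\bar r_t$ decreases to zero. For $\vartheta\in(\theta,1)$, define
$$h_0=1+\eta_0,\qquad h_{t+1}=\max(\vartheta h_t,\eta_{t+1}). \tag{8}$$
Then $h_t\downarrow0$, $h_t\ge\eta_t$, and $\epsilon_t=o(h_t)$.

**Lemma 7.** *If $\vartheta$ is close enough to one, there is $C$ such that $x_s\ge e^{-Ch_t}x_t$ for all $s\ge t$. In particular, $-Ch_t\le\log r_t\le h_t$.*

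*Proof.* Let $v_t=v(x_t)$. Since $x_{t+1}\ge\mathsf Tx_t\ge\mathsf Tv_t\ge v_t$, the sequence $v_t$ is nondecreasing. Put $D_t=\sum_i\log(x_t(i)/v_t(i))\ge0$. For $s\ge t$ we have $x_s\ge v_t\ge e^{-D_t}x_t$, so it suffices to show $D_t=O(h_t)$.

At every step,
$$D_{t+1}-D_t\le\sum_i\log r_t(i)\le N\eta_t. \tag{9}$$
Let $t$ be an improvement time with $D_t>0$. Then $\ell=\min_i(\mathsf Tx_t)(i)/x_t(i)<1$. Lemma 6 gives $1-\ell\ge\psi(D_t)$, where $\psi(D)=(1-e^{-D/N})/K$. At a state attaining $\ell$,
$$\log r_t(i)\le\epsilon_t+\log\ell\le\epsilon_t-\psi(D_t).$$
Combining this with (9), we get for every $n$
$$D_{t_{n+1}}\le D_{t_n}-\psi(D_{t_n})+mN\eta_{t_n}+\epsilon_{t_n}.$$

The last two terms eventually sum to less than $\psi(1)$, so $D_{t_n}$ is bounded. Hence $\psi(D_{t_n})\ge c_0D_{t_n}$ for some $c_0\in(0,1)$ independent of $\vartheta$. Choose $\vartheta$ with $\vartheta^m>1-c_0$. Then
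$$\frac{D_{t_{n+1}}}{h_{t_{n+1}}}\le\frac{1-c_0}{\vartheta^m}\,\frac{D_{t_n}}{h_{t_n}}+C,$$
so $D_{t_n}=O(h_{t_n})$. Inequality (9) extends this bound to all $t$. ∎

We fix such a $\vartheta$ from now on.

### 5.4 Step 4: Comparing with value iteration

A *polynomial solution* of a critical system is a vector $p$ of polynomials such that $p(t)>0$ and $\mathsf Tp(t)=p(t+1)$ for all large $t$. Such solutions are closely related to the generalized eigenvectors of Bondarenko (2009). We construct them by the vanishing discount method of Blackwell (1962).

**Lemma 8.** *For every $y>0$, there are a policy $f$ and a polynomial solution $p$, of degree at most $N-1$, with $A_f^ty-p(t)\to0$. The degree of the $i$th component is the same in all polynomial solutions.*

*Proof.* For $z\in(0,1)$, the iterates of $Y\mapsto y+z\mathsf TY$ from zero increase and are bounded by $(I-zA_{f^*})^{-1}y$. Their limit satisfies $Y_z=y+z\mathsf TY_z$. Some policy $f$ is greedy for $Y_z$ along a sequence $z\uparrow1$. Along this sequence $zA_fY_z<Y_z$, so $z\rho(A_f)<1$ and $Y_z=\sum_tz^tA_f^ty$. In particular, $\rho(A_f)\le1$.

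Since $A_f-\beta I$ is nonnegative, the eigenvalues of $A_f$ lie in the disc with center $\beta$ and radius $1-\beta$. Every eigenvalue other than $1$ therefore has modulus less than one. By the Jordan form, $A_f^ty$ equals a polynomial $p(t)$ of degree at most $N-1$ plus a geometrically small term, and $A_fp(t)=p(t+1)$. By Lemma 1(b), $A_f^ty$ is bounded away from zero, so $p(t)>0$ for large $t$.

For any policy $f'$, we have $\sum_tz^t(A_{f'}-A_f)A_f^ty\ge0$ along the chosen sequence. If a component of $(A_{f'}-A_f)p(t)$ had a negative leading coefficient, that component of the sum would tend to $-\infty$. Hence $\mathsf Tp(t)=A_fp(t)$ for large $t$.

Finally, two polynomial solutions are within constant factors of each other at a fixed large time. Monotonicity and homogeneity preserve these factors at all later times. ∎

We call this common degree the *degree of state $i$*. Put $H_t=\sum_{s<t}h_s$. The next proof uses a weighted form of the Krylov–Bogolyubov construction of invariant measures.

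**Lemma 9.** *If $H_t\to\infty$, then*
$$\sum_{s<t}\|\log r_{s+1}-\log r_s\|=o(H_t),\qquad\sum_i\log x_t(i)\ge(1-o(1))H_t. \tag{10}$$

*Proof.* **A stationary limit.** Put $\zeta_s=h_s^{-1}\log r_s$ and $q_s=h_{s+1}/h_s$. By Lemma 7, the tuples $\omega_s=(\zeta_s,\phi_s,P_s,q_s)$ lie in a compact metric space $X$. Let $Q_t$ be the probability measure on $X^{\mathbb N}$ that gives mass $h_s/H_t$ to the sequence $(\omega_{s+k})_{k\ge0}$, for each $s<t$. Let $Q$ be any weak limit point of $(Q_t)$. Write $(\hat\zeta_k,\hat\phi_k,\hat P_k,\hat q_k)$ for the coordinates.

Because $h_s$ is nonincreasing, $Q_t$ and its shift differ in total variation by at most $2h_0/H_t$. Hence $Q$ is shift invariant. Also,
$$\mathbb E_{Q_t}[1-\hat q_0]=(h_0-h_t)/H_t\to0,$$
so $Q$-almost surely $\hat q_k=1$ for all $k$.

The mass given to any finite set of indices $s$ tends to zero. So $Q$-almost every sequence is a limit of $(\omega_{s+k})_{k\ge0}$ along some $s\to\infty$. Such a limit, with $\hat q\equiv1$, has four properties:

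1. $\max_i\hat\zeta_1(i)=1$. Indeed, $q_s>\vartheta$ forces $h_{s+1}=\eta_{s+1}$ in (8).
2. $\sum_{j<k}\hat\zeta_j\ge-C$ for all $k$, by Lemma 7.
3. $\hat\zeta_{k+1}\le\hat P_k\hat\zeta_k$. This follows from (3) and $r_{s+k}=\mathbf 1+h_s\hat\zeta_k+o(h_s)$.
4. If $k<l$ and $\hat\phi_k=\hat\phi_l$, then $\sum_{j=k+1}^{l}\hat\zeta_j=\hat P_k\sum_{j=k}^{l-1}\hat\zeta_j$.

To see property 4, note that $A_{s+k}=A_{s+l}$ far along the subsequence. Lemma 2(a) then gives
$$\frac{x_{s+l+1}}{x_{s+k+1}}=e^{o(h_s)}P_{s+k}\Big(\frac{x_{s+l}}{x_{s+k}}\Big),$$
and we compare the terms of order $h_s$.

**The limiting increments are constant.** All statements in this part hold $Q$-almost surely. By Birkhoff's theorem, $\bar\zeta=\lim_l l^{-1}\sum_{j<l}\hat\zeta_j$ exists, is shift invariant, and has the same mean as $\hat\zeta_0$. By Poincaré recurrence, each policy $\hat\phi_k$ occurs infinitely often. Dividing property 4 by $l$ along these occurrences gives $\hat P_k\bar\zeta=\bar\zeta$ for every $k$.

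The stationary sequence $w_k=\hat\zeta_k-\bar\zeta$ therefore satisfies $w_{k+1}\le\hat P_kw_k$. Its largest component is stationary and nonincreasing, so it equals a random variable $M$ that does not depend on $k$. Moreover,
$$M\mathbf 1-w_{k+1}\ge\delta(M\mathbf 1-w_k)\ge0.$$
Thus the nonempty sets $\{i:w_k(i)=M\}$ decrease, and some state belongs to all of them. The time average of $w_k$ is zero, so $M=0$. Then $w_k\le0$ and $\mathbb E_Qw_k=0$, which gives $w_k=0$.

So $\hat\zeta_k=\bar\zeta$ for all $k$. Property 2 gives $\bar\zeta\ge0$, and property 1 then gives $\sum_i\bar\zeta(i)\ge1$.

This holds for every limit point $Q$. Consequently,
$$\mathbb E_{Q_t}\|\hat q_0\hat\zeta_1-\hat\zeta_0\|\to0,\qquad\liminf_t\mathbb E_{Q_t}\sum_i\hat\zeta_0(i)\ge1.$$
These are the two assertions in (10). ∎

**Lemma 10.** *For every polynomial solution $p$ and all large $t$,*
$$c_0\,p(t)\le x_t\le t^{o(1)}p(t).$$

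*Proof.* The lower bound follows from $x_{t+1}\ge\mathsf Tx_t$. If $H_t$ is bounded, then so is $x_t\le e^{H_t}x_0$, and the upper bound holds. Assume $H_t\to\infty$.

Let $s=t_n$ and $s'=t_{n+1}$, and put
$$\sigma_n=h_s^2+\epsilon_s+\sum_{k=s}^{s'-1}\|\log r_{k+1}-\log r_k\|.$$
Lemma 9 and $h_s\to0$ give $\sum_{n:t_n<t}\sigma_n=o(H_t)$.

The vectors $x_s,\dots,x_{s'+1}$ are within constant factors of one another. For $s\le k<s'$, Lemma 7 gives
$$\frac{x_{k+2}-2x_{k+1}+x_k}{x_k}=r_k(r_{k+1}-r_k)+(r_k-\mathbf 1)^2=O(\sigma_n).$$
On this interval of bounded length, linear interpolation therefore has relative error $O(\sigma_n)$. Write $k=(1-\tau)s+\tau s'$. Both $s$ and $s'$ are improvement times, and $\mathsf T$ is concave, so
$$\begin{aligned}x_{k+1}&\le e^{C\sigma_n}\big((1-\tau)x_{s+1}+\tau x_{s'+1}\big)\\&\le e^{C\sigma_n}\big((1-\tau)\mathsf Tx_s+\tau\mathsf Tx_{s'}\big)\\&\le e^{C\sigma_n}\,\mathsf T\big((1-\tau)x_s+\tau x_{s'}\big)\le e^{C\sigma_n}\,\mathsf Tx_k.\end{aligned}$$

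Iterating gives $x_t\le e^{o(H_t)}\mathsf T^tx_0\le e^{o(H_t)}p(t)$. The second assertion of (10) now yields
$$(1-o(1))H_t\le o(H_t)+O(\log t).$$
Thus $H_t=O(\log t)$, and the upper bound follows. ∎

### 5.5 Step 5: Removing one degree at a time

**Lemma 11.** *If state $i$ has degree zero, then $x_t(i)$ converges geometrically to a positive limit.*

*Proof.* Let $E$ be the set of states of degree zero. By Lemmas 10 and 2(c), $x_t|_E$ is eventually a run of the subsystem on $E$. For large $t$, an action attaining $(\mathsf Tp(t))(j)$ with $j\in E$ must be supported in $E$. So the positive constant vector $p|_E$ is a fixed point of the subsystem, which is therefore critical. We may thus assume $E=\mathcal S$ and $c_0\le x_t\le t^{o(1)}$.

By (4), $\pi_t^N\ge t^{-1/2}$ for large $t$. Lemma 5 gives
$$\bar r_{t+N}-1\le(1-t^{-1/2})(\bar r_t-1)+C\theta^t.$$
Since $(1-t^{-1/2})t^{-2}+C\theta^t\le(t+N)^{-2}$ for large $t$, induction gives $\bar r_t-1=O(t^{-2})$. Hence $x_t$ is bounded.

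Now (4) gives $\inf_t\pi_t>0$. A second application of Lemma 5 shows that $\eta_t$ decays geometrically, and so does $h_t$. By Lemma 7, $\|\log x_{t+1}-\log x_t\|=O(h_t)$, which proves the claim. ∎

**Lemma 12.** *In every run of a critical system, each $x_t(i)$ is a polynomial in $t$ plus a geometrically small error.*

*Proof.* **Polynomial forcing terms.** We first record a construction. Take a system on a set $R$, with matrices $B_f$, at least one of which has spectral radius at most one. Attach to each action a polynomial that is nonnegative for large $t$. Let $b_f(t)$ be the vector of polynomials selected by $f$, and put
$$F_t(y)=\min_f\big(B_fy+b_f(t)\big).$$

For a large integer $t_*$, all forward differences of these polynomials at $t_*$ are nonnegative. By Newton's formula, each polynomial is a nonnegative combination of the functions $\chi_t(k)=\binom{t-t_*}{k}$, $0\le k\le D$, where $D$ bounds the degrees. These functions are positive for large $t$ and satisfy
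$$\chi_{t+1}(0)=\chi_t(0),\qquad\chi_{t+1}(k)=\chi_t(k)+\chi_t(k-1).$$
Adjoining $D+1$ states with these rows gives an *enlarged system* in which
$$\mathsf T(y,\chi_t)=(F_t(y),\chi_{t+1}).$$

By block triangularity, the enlarged system has $\lambda\le1$. It is critical provided that
$$y_{t+1}\le F_t(y_t)\ \text{ for large }t,\text{ for some sequence }y_t\text{ bounded away from zero}. \tag{11}$$
Indeed, under (11) the iterates of $(y_t,\chi_t)$ under any policy stay bounded away from zero.

**A minimal counterexample.** Call a state *settled* if it has the asserted expansion. Suppose the lemma is false. Among all critical systems, runs and unsettled states, choose a state $i$ of smallest degree $d$. By Lemma 11, $d\ge1$.

Let $R$ be the set of unsettled states in this run, and let $p$ be a polynomial solution. All states of $R$ have degree at least $d$, so $x_t\to\infty$ on $R$ by Lemma 10.

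For $j\notin R$, let $\tilde x_j$ be the polynomial in the expansion of $x_t(j)$. Apply the construction with
$$B_f=A_f|_R,\qquad b_f(t)(k)=\sum_{j\notin R}A_f(k,j)\,\tilde x_j(t)\quad(k\in R).$$
From here on, write $x_t$ for $x_t|_R$. The run is polynomially bounded, so after increasing $\theta<1$ we have
$$\begin{aligned}x_{t+1}&=B_{\phi_t}x_t+b_{\phi_t}(t)+O(\theta^t)&&\text{for all }t,\\ x_{t+1}&=F_t(x_t)+O(\theta^t)&&\text{at improvement times}.\end{aligned} \tag{12}$$

By Lemma 10, $\tilde x_j(t)\ge c_0p_j(t)$ for large $t$. So $y_t=c_0p(t)|_R$ satisfies (11). The enlarged system is critical, and $(x_t,\chi_t)$ is eventually a run of it.

Apply Lemma 8 to the vector $(\mathbf 1,\chi_s)$ for a large $s$, and shift time by $s$. The adjoined coordinates evolve independently of the policy. We obtain an eventually positive polynomial vector $q$ on $R$ with
$$q(t+1)=F_t(q(t))\qquad\text{for large }t. \tag{13}$$
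Lemma 10, applied to both systems, shows that $\deg q_k=\deg p_k\ge1$ for $k\in R$.

**A delayed copy of $q$ lies below the run.** A minimum of finitely many polynomials is eventually a polynomial, so (13) also holds for large real $t$. Choose $a$ and $c_1>0$ such that on $[a,\infty)$ identity (13) holds, every $b_f$ is nondecreasing, and every component of $q$ has derivative at least $c_1$.

By (12), $x_{t+1}\ge F_t(x_t)-C\theta^t\mathbf 1$. Choose an integer $s\ge a$ with $x_s\ge q(a)$ and $C\theta^s\le c_1$. Define
$$\tau_s=a,\qquad\tau_{t+1}=\tau_t+1-C\theta^t/c_1.$$
Then $a\le\tau_t\le t$ for $t\ge s$. By induction $x_t\ge q(\tau_t)$, because
$$x_{t+1}\ge F_{\tau_t}(q(\tau_t))-C\theta^t\mathbf 1=q(\tau_t+1)-C\theta^t\mathbf 1\ge q(\tau_{t+1}).$$
The sequence $t-\tau_t$ is bounded, say by $L-1$. So for large $t$,
$$x_t^\circ:=x_t-q(t-L)\ge c_1\mathbf 1.$$

**Subtracting it lowers the degree.** Define new forcing terms
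$$b_f^\circ(t)=B_fq(t-L)+b_f(t)-q(t+1-L).$$
By (13), $b_f^\circ(t)\ge b_f(t)-b_f(t-L)\ge0$ for large $t$. The corresponding operator is
$$F_t^\circ(y)=F_t\big(y+q(t-L)\big)-q(t+1-L).$$

The polynomial vector $q^\circ(t)=q(t)-q(t-L)$ satisfies $q^\circ(t)\ge c_1\mathbf 1$ and $q^\circ(t+1)=F_t^\circ(q^\circ(t))$ for large $t$. The enlarged system built from $b^\circ$ is therefore critical, and state $i$ has degree $d-1$ in it.

The sequence $x_t^\circ$ satisfies (12) with $b^\circ,F^\circ$ in place of $b,F$. It is bounded away from zero, so these errors are also geometrically small in relative terms. Together with the adjoined coordinates, it is therefore eventually a run of the new system. State $i$ is still unsettled, because $x_t^\circ(i)$ differs from $x_t(i)$ by a polynomial. This contradicts the minimality of $d$. ∎

### 5.6 Step 6: Convergence of risk sensitive MPI

*Proof of Theorem 1.* Consider the exact run generated by Algorithm 1. Part (a) is contained in Lemma 4.

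(b) Fix a value $\mu$ of $\lambda$, and let $U=\{i:\lambda(i)=\mu\}$. Form a system on $U$ as follows: keep the actions supported in $\{\lambda\le\mu\}$, delete the columns outside $U$, and divide by $\mu$. Lemma 1(a) gives a policy of this system with spectral radius at most one. The vector in Lemma 1(b) restricts to a positive vector satisfying $\mathsf Tv\ge v$ in this system. So the system is critical, and it does not depend on the execution.

By Lemmas 4 and 2(c), the set $\{\lambda\le\mu\}$ is eventually closed under $A_t$. By Lemma 4, $x_t(j)/x_t(i)$ decays geometrically when $i\in U$ and $\lambda(j)<\mu$. Every action at $i$ gives weight at least $\beta$ to $i$, so deleting these columns causes a geometrically small relative error. Hence $\mu^{-t}x_t|_U$ is eventually a run of the critical system.

Lemma 12 gives $\mu^{-t}x_t(i)=p_i(t)+O(\theta^t)$ for some $\theta<1$. By Lemmas 8 and 10, $p_i$ has a positive leading coefficient, and its degree is the degree of $i$ in the critical system, which is at most $N-1$. Evaluating at $t_n$ and $t_n+1$ proves (b).

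(c) If $\mathsf Tx=\mu x$ with $x>0$, then $A_fx\ge\mu x$ for every $f$, with equality for some $f$. Thus $\lambda\equiv\mu$. The constant $x$ is a polynomial solution of the system divided by $\mu$, so $\nu\equiv0$.

Conversely, suppose $\lambda$ is constant and $\nu\equiv0$. By (b), $W_n/(\lambda^*)^{t_n}$ converges geometrically to some $x>0$, and $g_n\to\lambda^*\mathbf 1$ geometrically. Hence $\mathsf Tx=\lambda^*x$. Condition 3 and the asserted geometric convergence also follow.

If condition 3 holds, then (b) and $n\le t_n\le mn$ force both $\lambda$ and $\nu$ to be constant. Since $A_{f^*}W_n\ge\ell_nW_n$, we have $\ell_n\le\lambda^*$. By (b), the constant value of $\nu$ must then be zero.

It remains to prove (1). Under these conditions the ratios $x_t(j)/x_t(i)$ are bounded away from zero, so $\inf_t\pi_t>0$ by (4). Lemma 5 applies with $\epsilon_t=0$, and $t_{n+N}\ge t_n+N$. So there are $\gamma\in(0,1)$ and $n_0$ with
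$$u_{n+N}-\lambda^*\le(1-\gamma)(u_n-\lambda^*)\qquad(n\ge n_0).$$
Since $u_n$ is nonincreasing, (1) holds with $k=n_0+N$. ∎

*Proof of Proposition 1.* Lemma 2(a,b) does not use the bound on $m_n$, and here $\delta=\beta/u_0$. Irreducibility and (4) give $x_t(j)\ge\delta^{N-1}x_t(i)$ for all $i,j$.

A product of $N-1$ irreducible matrices with positive diagonals is positive, because the support of each row grows with each factor until it is full. So for $t=t_n$,
$$(P_{t+N-2}\cdots P_t)(i,j)=\frac{(A_{t+N-2}\cdots A_t)(i,j)\,x_t(j)}{x_{t+N-1}(i)}\ge\frac{\beta^{N-1}x_t(j)}{u_0^{N-1}x_t(i)}\ge\delta^{2(N-1)}.$$
With $\gamma=\delta^{2(N-1)}$, inequality (3) gives
$$u_{n+N-1}\le\bar r_{t+N-1}\le\gamma\ell_n+(1-\gamma)u_n.$$
Now use $\ell_n\le\lambda^*$. ∎

*Proof of Corollary 1.* Adding constants to $c$ and $v_0$ changes neither the policies nor the assertion, so assume both are positive. Adjoin a state whose value is always one, and give action $a$ at state $i$ the row $(\mathbb P(\cdot\mid i,a),\,c(i,a))$. This system is critical, and risk neutral MPI is an exact run of it.

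The iterates grow at most linearly. By Lemma 12, after $t$ operator applications they equal $tJ+b+O(\theta^t)$ on $\mathcal S$, for some vectors $J$ and $b$. For each policy $f$, consider the affine function
$$t\mapsto L_f(tJ+b)-\big((t+1)J+b\big).$$
It is at least $-O(\theta^t)$ at improvement times, so it is nonnegative for all large $t$. Iterating $L_f$ shows that the gain of $f$ is at least $J$.

If $f$ is used infinitely often, the affine function tends to zero along a sequence, so it vanishes identically. The gain of $f$ then equals $J$. Thus $J=J^*$, and both assertions follow. ∎

## 6. Examples

### 6.1 Setup

We specify the rows of $A_f$ directly. Any nonnegative row whose diagonal entry exceeds $\kappa$ arises from a one-step cost and a probability vector as in Subsection 3.1. Both examples are therefore risk sensitive MDPs with $\kappa=1/8$.

### 6.2 Results

**The order $1/n$ occurs.** Take two states, one action, and
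$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad W_0=(1,1).$$
Then $\lambda\equiv1$, $W_n=(1+t_n,1)$, and $u_n-\lambda^*=1/(1+t_n)$. So (1) can fail even in a unichain model with a constant optimal cost.

**Unbounded schedules can fail.** Take three states. State 3 has the single update $x(3)\mapsto x(3)/2$. Each state $i\in\{1,2\}$ has two actions:
$$\text{stay: }\ x(i)\mapsto x(i)+x(3),\qquad\text{follow: }\ x(i)\mapsto\tfrac14x(i)+\tfrac12x(3-i).$$
If both states follow, then $\lambda_f(1)=\lambda_f(2)=3/4$. Under every other policy, both values equal $1$.

**Proposition 2.** *With $W_0=(1,4,1)$ and $m_n=3\cdot2^n$, Algorithm 1 alternates forever between two suboptimal policies, and no ties occur.*

*Proof.* Let $X$ and $Y$ be the smaller and larger of $W_n(1)$ and $W_n(2)$. Let $Z=W_n(3)=2^{-t_n}$. We show by induction that
$$\tfrac32X+2Z<Y\le4. \tag{14}$$
This holds for $n=0$. Under (14), the state with value $X$ strictly prefers to stay, and the state with value $Y$ strictly prefers to follow.

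Since $t_n=m_n-3$, the next value at state 3 is $Z'=8\cdot4^{-m_n}$. Solving the linear recursions, the staying and following states reach the respective values
$$Y'=X+2Z-2Z',\qquad X'=\tfrac23(X+2Z)-4Z'+E\,4^{-m_n},$$
where $E=Y-\frac23(X+2Z)+4Z\le8$. Thus $E\,4^{-m_n}\le Z'$, and
$$\tfrac32X'+2Z'\le X+2Z-\tfrac52Z'<Y'<Y\le4.$$
So (14) holds again, with the roles of states 1 and 2 exchanged. ∎

### 6.3 Discussion

In the second example, a long evaluation phase leaves the following state rising, which makes staying look better to it. By Theorem 1, every bounded schedule escapes this cycle. By Proposition 1, no schedule produces such a cycle in an irreducible model. So either irreducibility or the bound on the schedule can be removed from the earlier convergence theorem, but not both.

## 7. Conclusion

Risk sensitive MPI with a bounded evaluation schedule finds an optimal policy in every finite MDP. Its iterates have the same exponential and polynomial growth as those of value iteration. Its upper and lower cost bounds meet geometrically fast exactly when the Bellman equation is solvable.

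Two questions remain open. One is to bound explicitly the number of iterations before the policies become optimal in reducible models. The other is to determine how fast $m_n$ may grow before convergence fails.
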